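# Streaming Private Linear Workloads in Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Factorization mechanisms* release a linear function of a stream under differential privacy by adding correlated Gaussian noise. Generating the best such noise can take memory proportional to the stream length $n$, even when the function itself needs only $d\ll n$ words. Low-memory mechanisms with provably near-optimal error have been known only for special workloads, chiefly continual counting. We determine the worst-case memory cost over *all* linear workloads, for linear noise generation and every constant approximation factor $\alpha>1$.

If each individual contributes once, $\Theta(d\log(n/d))$ words are necessary and sufficient to come within a factor $\alpha$ of the best factorization. No Toeplitz structure, monotonicity or bound on the condition number is needed. A mechanism using $O(d\log n)$ words can be constructed in time nearly linear in $n$.

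If individuals may contribute repeatedly, the answer for $d\ge\lfloor\alpha\rfloor$ becomes $\Theta\big(d\,(n/d)^{1/\lfloor\alpha\rfloor}\big)$. For a constant number of training epochs there is a sharp threshold at $\alpha=2$: logarithmic memory suffices above it, and linear memory can be necessary below it.

## I. Introduction

Differential privacy [2] limits what a computation reveals about any one individual. Under *continual observation* [3], [4], the input arrives over $n$ steps, an answer is due at each step, and the guarantee must cover all answers together.

Many such tasks are linear: on input $x$ we want to output $Ax$ for a lower-triangular *workload* $A$. Continual counting is the case where all entries on and below the diagonal are 1. In private learning, $x$ is a sequence of gradients and $A$ describes the optimizer [6], [7]. A *factorization mechanism* [5] writes $A=LR$ and outputs $Ax+Lz$, where $z$ is Gaussian noise scaled to the sensitivity of $R$.

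Memory is a main obstacle to using the best factorization. Each word needed to compute $Lz$ is needed once per model parameter. Gradient descent with momentum, weight decay and any public schedule keeps two words per parameter, while a general $L$ needs order $n$.

For counting, Dvijotham, McMahan, Pillutla, Steinke and Thakurta [8] obtained near-optimal maximum error in polylogarithmic space. Andersson and Pagh [1] introduced *binning*, which approximates a given factorization when $L$ satisfies a monotonicity condition. Their space bound grows with the condition number of $L$, and is $O(\sqrt n\log n)$ for counting with or without momentum. They asked how far the space can be reduced, and which other workloads, especially non-Toeplitz ones, can be handled. We address the general question behind these: *if a workload can be computed with $d$ words, how many words does near-optimal privacy cost?*

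### A. Our contributions

We use the space measure of [1].

**Definition 1.** A *linear streaming algorithm* with state dimension $q$ starts from $s_0=0\in\mathbb R^q$. On input $x_t$ it computes its new state and its output as $(s_t,y_t)=T_t(s_{t-1},x_t)$, where $T_t$ is a linear map. The *space complexity* of a lower-triangular matrix $L$ is the least $q$ for which such an algorithm outputs $y=Lx$.

A *participation schema* specifies the sets of steps that one individual may affect. In *single participation* these sets are singletons. Fix a schema and one of the two error measures of Section II, mean or maximum squared error. A factorization is *$\alpha$-optimal* if its error is at most $\alpha$ times the least error of any factorization of $A$, with no restriction on memory.

Let $\mathrm{Space}_{\rm single}(n,d,\alpha)$ be the least $q$ with the following property under single participation. Every $n\times n$ workload of space complexity at most $d$ has an $\alpha$-optimal factorization into lower-triangular $n\times n$ matrices in which $L$ has space complexity at most $q$. Define $\mathrm{Space}_{\rm multi}(n,d,\alpha)$ by requiring the same for every schema. Throughout, $n\ge2$ and $d\geq 1$.

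**Theorem 1.** *Fix $\alpha>1$ and either error measure. There is a constant $C_\alpha$ such that for $n\ge C_\alpha d$:*

- *(a)* $\mathrm{Space}_{\rm single}(n,d,\alpha)=\Theta_\alpha\big(d\log(n/d)\big)$.
- *(b)* $\mathrm{Space}_{\rm multi}(n,d,\alpha)=\Theta_\alpha\big(d\,(n/d)^{1/\lfloor\alpha\rfloor}\big)$, *provided $d\ge\lfloor\alpha\rfloor$.*

*For all $d\le n$, the upper bound in (a) is $O\big(d\log\frac{2n}{d\xi}\log\frac2\xi\big)$ when $\alpha=1+\xi\le2$. The upper bound in (b) is $d+hd\lceil(n/d)^{1/h}\rceil$, where $h=\lfloor\alpha\rfloor$.*

For single participation, the mechanism can be found without forming an $n\times n$ matrix, and it is simple to run.

**Theorem 2.** *Let $A$ be given by a linear streaming algorithm $\mathcal A$ with state dimension $d$, and let $\xi\in(0,1]$. For single participation and either error measure, a $(1+\xi)$-optimal mechanism can be constructed deterministically in*
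$$O\big(n\,d^3\,\xi^{-1}\log^4(n/\xi)\big)$$
*operations. It has the following form, with $m=O(\log(n/\xi)\log(2/\xi))$.*

- *It runs $m$ copies of $\mathcal A$. The input of each copy is a linear function of that copy's state plus a fresh Gaussian.*
- *It adds a fixed linear combination of these $m$ inputs to $x_t$ and passes the result to one more copy of $\mathcal A$, whose output it releases.*

*The total state has dimension $(m+1)d$. A step costs $m+1$ updates of $\mathcal A$ and $O(md)$ further operations.*

In particular, gradient descent with arbitrary public schedules for learning rate, momentum and weight decay has $d\le2$. For any fixed $\xi$ it gets $(1+\xi)$-optimal noise in $O(\log n)$ space and time per step.

A schema has *$k$ epochs* if $[n]$ can be cut into $k$ intervals so that an individual affects at most one step in each. This covers fixed-order training, reshuffled training and minimum separation $b$, the last with $k=\lceil n/b\rceil$.

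**Theorem 3.** *Let $A$ have space complexity at most $d$, and let the schema have $k$ epochs. For either error measure, every integer $g\ge1$ and every $\xi\in(0,1]$, there is a $(g+1+\xi)$-optimal factorization in which $L$ has space complexity*
$$O\Big(d\,\big(g\,k^{1/g}+\log(n/\xi)\log(2/\xi)\big)\Big).$$
*Conversely, for each $\alpha\in(1,2)$ there is a constant $k$ such that, for all large $n$, some workload of space complexity 1 with a $k$-epoch schema needs space $\Omega_\alpha(n)$ for $\alpha$-optimality.*

### B. Sketch of technical ideas

*Single participation.* The optimal noise covariance is, up to diagonal scaling, the inverse square root of a weighted Gram matrix of $A$. Small space amounts to small rank of the off-diagonal blocks. Those ranks are unchanged by diagonal weights, diagonal shifts and inversion. So each term in a rational approximation of $x^{-1/2}$ costs $O(d)$ words, whatever the weights are. We regularize so that few terms are needed, and we find the weights by an iteration that contracts in relative entropy.

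*Repeated participation.* We place a tree of depth $h$ over the stream. Successive orthogonal projections split each row of $L$ into one piece per level, without changing its norm. The pieces at a node span a space of small dimension, and each level has at most the original sensitivity. The loss is therefore at most $h$.

*Lower bounds.* With little memory, the noise in different time intervals becomes uncorrelated once a few directions are removed. We exhibit workloads on which uncorrelated noise is costly.

### C. Limitations

As in [1], a word holds a real number, and the public coefficients of the maps $T_t$ are not counted. They are shared by all coordinates of a vector-valued stream. We do not analyze finite precision or amplification by sampling, and we report no experiments.

The lower bounds are worst-case over workloads and concern linear noise generation. They do not cover regenerating noise from a pseudorandom seed. We do not claim that the dependence on $\xi$ is optimal. For repeated participation we compress a given factorization, and we claim no nearly linear construction time. Our mechanisms are not binned, so we do not improve the analysis of the binning algorithm itself.

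### D. Related work

The error of continual counting is now well understood. The square-root factorization has the optimal leading constant among factorizations [12], [13], and the second-order constant was recently determined [14]. The order of the error has also been settled for arbitrary mechanisms [15], [16]. For general workloads, factorization mechanisms are near-optimal among all private mechanisms in several regimes [17]. These results do not concern memory.

The closest results are those of [1] and [8]. The latter uses rational approximation of the square root to obtain Toeplitz factorizations of the counting matrix in space $O(\log^2n)$. It also gives a recursive construction in nearly logarithmic space. Our single-participation upper bounds therefore add little for counting itself; their point is that they hold for every workload. Binning was extended to the group algebra factorization in [10], with space $\tilde O(\sqrt n)$. For learning rate schedules, [11] proves upper and lower bounds on the error without determining leading constants.

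Repeated participation was introduced in [9]. Banded, banded-inverse and buffered Toeplitz mechanisms for it appear in [18]–[20]. We know of no earlier memory bound relative to the optimal factorization of an arbitrary workload.

Denisov et al. [7] found the form of the optimal covariance for mean squared error, and a fixed-point iteration for its weights that takes a dense matrix square root in each round. They proved local convergence, and Rush [21] proved global convergence. Our iteration is a damped, two-sided version of theirs. Its analysis is in the style of Cover's algorithm for log-optimal portfolios [25].

The facts about off-diagonal ranks in Lemma 1 are standard [22], [23], as is their use together with rational approximation [24]. Lemma 7 is the classical Riccati recursion [26].

## II. Introducing the problem

### A. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $M[I,J]$ for a submatrix. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$, and we use $\|MN\|_{\rm tr}\le\|M\|_F\|N\|_F$. The positive semidefinite order is $\preceq$. In a factorization $A=LR$, which may have any inner dimension, $\ell_i$ is row $i$ of $L$ and $r_j$ is column $j$ of $R$. Arithmetic on reals, including $\exp$ and $\ln$, has unit cost.

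### B. Factorization mechanisms

A schema $\Pi$ is a family of subsets of $[n]$, called *patterns*, that covers $[n]$. Two streams are neighbors if their difference lies in $[-1,1]^n$ and is supported on a pattern. For $X\succeq0$, let $\Delta(X)$ be the maximum of $x^\top Xx$ over all such differences $x$. For single participation, $\Delta(X)=\max_jX_{jj}$.

Let $\varepsilon,\delta\in(0,1)$ and $C_{\varepsilon,\delta}=2\ln(1.25/\delta)/\varepsilon^2$. By the Gaussian mechanism [27], $Ax+Lz$ is $(\varepsilon,\delta)$-differentially private when $z\sim\mathcal N(0,C_{\varepsilon,\delta}\,\Delta(R^\top R)\,I)$. Dropping the common factor $C_{\varepsilon,\delta}$, the two error measures are
$$\mathrm{MeanSE}(L,R)=\Delta(R^\top R)\cdot\frac1n\sum_i\|\ell_i\|^2,\qquad \mathrm{MaxSE}(L,R)=\Delta(R^\top R)\cdot\max_i\|\ell_i\|^2 .$$
We write $\mathrm{OPT}$ for the minimum of the chosen measure over all factorizations. It is attained by compactness, since inner dimension $n$ suffices.

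For a partition $\mathcal P$ of $[n]$, let $X^{\mathcal P}$ be $X$ with all entries between different parts set to zero.

**Fact 1.** *$\Delta$ is monotone in $\preceq$, subadditive and positively homogeneous. Moreover $\Delta(X^{\mathcal P})\le\Delta(X)$.*

*Proof.* The first three properties follow from the definition. For the last, $X^{\mathcal P}=\mathbb E[DXD]$, where the diagonal matrix $D$ gives each part an independent random sign. Also $\Delta(DXD)=\Delta(X)$. ∎

For vector-valued streams, one replaces $x^\top Xx$ by $\operatorname{tr}(x^\top Xx)$, where the rows of $x$ have norm at most 1. All our proofs apply unchanged.

### C. Space is a rank condition

**Definition 2.** The *width* $\operatorname{wd}(M)$ of a square matrix is the largest rank of a block $M[{>}t,{\le}t]$ or $M[{\le}t,{>}t]$.

Diagonal matrices have width 0. A block-diagonal matrix whose blocks are intervals has the width of its widest block.

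**Lemma 1.**

1. *Both $\operatorname{wd}(M+N)$ and $\operatorname{wd}(MN)$ are at most $\operatorname{wd}(M)+\operatorname{wd}(N)$.*
2. *If $M$ is positive definite, or triangular and invertible, then $\operatorname{wd}(M^{-1})=\operatorname{wd}(M)$.*
3. *The space complexity of a lower-triangular matrix equals its width.*
4. *If a linear streaming algorithm with state dimension $q$ reads any number of fresh independent Gaussians per step, the covariance of its output has width at most $q$.*

*Proof.* Split the matrices into $2\times2$ blocks at $t$. Then $(MN)_{21}=M_{21}N_{11}+M_{22}N_{21}$, and likewise for the upper block. This gives (1). For $N=M^{-1}$ it gives $N_{21}=-M_{22}^{-1}M_{21}N_{11}$, and (2) follows by symmetry.

For (3), the map $M[{>}t,{\le}t]$ factors through the state $s_t$, so the state dimension is at least the width. Conversely, store $M[{>}t,{\le}t]\,x_{\le t}$ in a basis of the column space of that block. The next stored vector and the next output are linear in this vector and $x_{t+1}$.

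For (4), the outputs after time $t$ are a linear function of $s_t$ plus a term independent of the past. ∎

By (4), for a lower bound it suffices to bound $\operatorname{wd}(LL^\top)$. The next lemma shows that for an upper bound it suffices to bound $\operatorname{wd}(R^\top R)$. It adds a width bound to the triangularization in [7].

**Lemma 2.** *Let $A=LR$ with $A$ lower-triangular. There are lower-triangular $n\times n$ matrices $\hat L,\hat R$ with $A=\hat L\hat R$, $\hat R^\top\hat R=R^\top R$, $\|\hat\ell_i\|\le\|\ell_i\|$ for all $i$, and*
$$\operatorname{wd}(\hat L)\le\operatorname{wd}(A)+\operatorname{wd}(R^\top R).$$

*Proof.* Apply Gram–Schmidt to $r_n,\dots,r_1$. Let $o_t$ be the unit vector obtained from $r_t$, or $0$ if $r_t$ lies in the span of the later columns. Set $\hat R_{tj}=\langle o_t,r_j\rangle$ and $\hat L_{it}=\langle\ell_i,o_t\rangle$.

Then $\hat R$ is lower-triangular. So is $\hat L$, because $\ell_i\perp r_j$ for $j>i$. The nonzero $o_t$ form an orthonormal basis of the column space of $R$, which gives every claim except the width bound.

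Let $\tilde R$ be $\hat R$ with a 1 placed on the diagonal of each zero row. It is invertible, and $\hat L\tilde R=A$ since the corresponding columns of $\hat L$ vanish. Moreover
$$(R^\top R)[{>}t,{\le}t]=\tilde R[{>}t,{>}t]^\top\,\tilde R[{>}t,{\le}t],$$
so $\operatorname{wd}(\tilde R)=\operatorname{wd}(R^\top R)$. Apply Lemma 1 to $\hat L=A\tilde R^{-1}$. ∎

## III. Approximation by feedback

This section treats single participation. Until Section III-D, $A$ is any nonzero $n\times n$ matrix of width at most $d\le n$, not necessarily triangular. Scale it so that $\|A\|_F=1$. Since $\|A\|_F^2\le\|L\|_F^2\|R\|_F^2\le n^2\,\mathrm{MeanSE}(L,R)$, we have $\mathrm{OPT}\ge n^{-2}$ for both measures. For $\xi\in(0,1]$ put
$$\gamma=\sqrt{\mathrm{OPT}},\qquad \eta=\xi/30,\qquad \theta=\eta^2/n^3,\qquad \mu=\eta/\ln n .$$
Note that $e^{20\eta}\le1+\xi$ and $(1+\eta)/(1-\eta)^2\le e^{4\eta}$.

### A. Weights determine a noise covariance

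Let $a_i$ be row $i$ of $A$, viewed as a column vector. For $i\in[n]$ define
$$G_i=a_ia_i^\top+\theta I\quad\text{(for MaxSE)},\qquad G_i=\tfrac1nA^\top A+\theta I\quad\text{(for MeanSE)}.$$
For a positive definite $\Sigma$, define $c(\Sigma)\in\mathbb R^{2n}$ by
$$c_j(\Sigma)=(\Sigma^{-1})_{jj},\qquad c_{n+i}(\Sigma)=\operatorname{tr}(G_i\Sigma).$$
Adding noise of covariance $\Sigma$ to the *input* corresponds to the factorization $L=A\Sigma^{1/2}$, $R=\Sigma^{-1/2}$. Its error is at most
$$\max_{j\in[n]}c_j(\Sigma)\cdot\max_{i\in[n]}c_{n+i}(\Sigma).\tag{1}$$

Let $\mathcal U\subset\mathbb R^{2n}$ consist of the concatenations of two strictly positive probability vectors of length $n$. For $u\in\mathcal U$ set $v_j=u_j^{1-\mu}$ and $w_i=u_{n+i}^{1-\mu}$, and define
$$V=\operatorname{diag}(v),\qquad G=\sum_iw_iG_i,\qquad M=V^{1/2}GV^{1/2},$$
$$\Sigma_u=V^{1/2}M^{-1/2}V^{1/2},\qquad F_u=\operatorname{tr}M^{1/2}.$$
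Direct multiplication gives
$$\Sigma_uG\Sigma_u=V,\qquad \operatorname{tr}(V\Sigma_u^{-1})=\operatorname{tr}(G\Sigma_u)=F_u.\tag{2}$$
Hence the vector $p(u)$ with entries $p_k(u)=u_k^{1-\mu}c_k(\Sigma_u)/F_u$ also lies in $\mathcal U$.

**Lemma 3.** *$F_u\le e^{2\eta}\gamma$ for all $u\in\mathcal U$.*

*Proof.* Take an optimal factorization with $\Delta(R^\top R)=1$, and let $\Sigma=(R^\top R+\eta I)^{-1}$. Then $c_j(\Sigma)\le1+\eta$. Since $R\Sigma R^\top\preceq I$, we have $a_i^\top\Sigma a_i\le\|\ell_i\|^2$. Also $\theta\operatorname{tr}\Sigma\le\theta n/\eta\le\eta\gamma^2$. Thus $c_{n+i}(\Sigma)\le(1+\eta)\gamma^2$.

By concavity, $\sum_jv_j$ and $\sum_iw_i$ are at most $n^\mu=e^\eta$. Therefore
$$F_u^2=\|G^{1/2}\Sigma^{1/2}\cdot\Sigma^{-1/2}V^{1/2}\|_{\rm tr}^2\le\operatorname{tr}(G\Sigma)\operatorname{tr}(V\Sigma^{-1})\le e^{4\eta}\gamma^2.\qquad∎$$

**Definition 3.** A vector $u\in\mathcal U$ is *balanced* if $u_k\ge\eta/n$ and $c_k(\Sigma_u)\le e^{6\eta}\gamma$ for all $k\in[2n]$.

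By (1), a balanced $u$ gives a near-optimal covariance.

### B. Balanced weights are found quickly

**Lemma 4.** *For every $u\in\mathcal U$ and every positive definite $\Sigma$,*
$$\sum_{k=1}^{2n}p_k(u)\ln\frac{c_k(\Sigma)}{c_k(\Sigma_u)}\ge0 .$$

*Proof.* Write $\Sigma=\Sigma_u^{1/2}e^H\Sigma_u^{1/2}$ with $H$ symmetric. The matrices
$$\rho_j=\frac{\Sigma_u^{-1/2}e_je_j^\top\Sigma_u^{-1/2}}{c_j(\Sigma_u)},\qquad \rho_{n+i}=\frac{\Sigma_u^{1/2}G_i\Sigma_u^{1/2}}{c_{n+i}(\Sigma_u)}$$
are positive semidefinite with trace 1. Jensen's inequality in an eigenbasis of $H$ gives
$$\ln\frac{c_j(\Sigma)}{c_j(\Sigma_u)}=\ln\operatorname{tr}(\rho_je^{-H})\ge-\operatorname{tr}(\rho_jH),\qquad \ln\frac{c_{n+i}(\Sigma)}{c_{n+i}(\Sigma_u)}=\ln\operatorname{tr}(\rho_{n+i}e^{H})\ge\operatorname{tr}(\rho_{n+i}H).$$
By (2),
$$\sum_jp_j(u)\rho_j=\frac{\Sigma_u^{-1/2}V\Sigma_u^{-1/2}}{F_u}=\frac{\Sigma_u^{1/2}G\Sigma_u^{1/2}}{F_u}=\sum_ip_{n+i}(u)\rho_{n+i}.$$
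So the weighted sum of the lower bounds is zero. ∎

We iterate the map $U(u)=(1-\eta)p(u)+(\eta/n)\mathbf 1$, allowing small errors in $p$.

**Lemma 5.** *Let $\tau_0=\mu\eta^4/(12n^2)$ and $T=\lceil\mu^{-1}\ln(4n^3/\eta^4)\rceil$. Let $u^0=\mathbf 1/n$ and $u^{t+1}=(1-\eta)\tilde p^{\,t}+(\eta/n)\mathbf 1$, where $\tilde p^{\,t}\in\mathcal U$ satisfies $\tilde p^{\,t}\ge e^{-3\tau_0}p(u^t)$ entrywise. Then $u^T$ is balanced.*

*Proof.* *A fixed point.* Define
$$\Phi(u)=2(1-\eta)\ln F_u+(1-\mu)\frac\eta n\sum_k\ln u_k .$$
By Lemma 3, $\Phi$ tends to $-\infty$ at the boundary of $\mathcal U$, so it has a maximizer $u^*\in\mathcal U$.

From $\mathrm dF=\frac12\operatorname{tr}(M^{-1/2}\mathrm dM)$ we get
$$\frac{\partial F}{\partial\ln v_j}=\tfrac12(M^{1/2})_{jj}=\tfrac12Fp_j,\qquad \frac{\partial F}{\partial\ln w_i}=\tfrac12w_i\operatorname{tr}(G_i\Sigma_u)=\tfrac12Fp_{n+i}.$$
Hence $u_k\,\partial\Phi/\partial u_k=(1-\mu)U(u)_k$. The Lagrange conditions say that $U(u^*)$ is proportional to $u^*$ on each half. Each half of both vectors sums to 1, so $U(u^*)=u^*$. In particular $u_k^*\ge\eta/n$.

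*Contraction.* Let $D(u'\|u)=\sum_ku'_k\ln(u'_k/u_k)$, the sum of the relative entropies of the two halves. Write $p^*=p(u^*)$. By the definition of $p$, and Lemma 4 applied to $u^*$ and $\Sigma_u$,
$$D(p^*\|p(u))\le(1-\mu)\sum_kp^*_k\ln\frac{u_k^*}{u_k}-2\ln\frac{F_{u^*}}{F_u}.$$
Joint convexity of relative entropy gives $D(u^*\|U(u))\le(1-\eta)D(p^*\|p(u))$. Substituting $(1-\eta)p_k^*=u_k^*-\eta/n$, we obtain
$$D(u^*\|U(u))\le(1-\mu)D(u^*\|u)-\big(\Phi(u^*)-\Phi(u)\big)\le(1-\mu)D(u^*\|u).\tag{3}$$

*The last iterate.* Since $u^{t+1}\ge e^{-3\tau_0}U(u^t)$, each inexact step adds at most $6\tau_0$ to the bound (3). Also $D(u^*\|u^0)\le2\ln n\le 2n$. So $u=u^T$ satisfies
$$D(u^*\|u)\le2n\,e^{-\mu T}+6\tau_0/\mu\le\eta^4/n^2 .$$
By (3) the same bound holds for $U(u)$. By Pinsker's inequality, both $u_k$ and $U(u)_k$ are within $\eta^2/n\le\eta u_k^*$ of $u_k^*$. Therefore
$$c_k(\Sigma_u)=F_u\frac{p_k(u)}{u_k^{1-\mu}}\le F_u\frac{U(u)_k}{(1-\eta)u_k}\le F_u\frac{1+\eta}{(1-\eta)^2}\le e^{6\eta}\gamma.\qquad∎$$

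### C. Balanced covariances can be made narrow

We need a standard quadrature bound, which we prove for completeness.

**Lemma 6.** *Let $0<a\le b$ and $0<\tau\le1/2$. There is an explicit function $f(x)=\sum_{\nu=1}^m\beta_\nu/(x+\lambda_\nu)$, with $\beta_\nu,\lambda_\nu>0$ and $m=O\big(\log\frac b{a\tau}\log\frac1\tau\big)$, such that*
$$\sqrt x\,f(x)\le1+\tau\ \text{ for all }x>0,\qquad \sqrt x\,f(x)\ge1-\tau\ \text{ for }x\in[a,b].$$

*Proof.* Let $\kappa=\pi^2/\ln(10/\tau)$. For $\nu\in\mathbb Z$ put $\beta_\nu=\frac{2\kappa}\pi e^{\nu\kappa}$ and $\lambda_\nu=e^{2\nu\kappa}$. With $y=\frac12\ln x$, Poisson summation gives
$$\sum_{\nu\in\mathbb Z}\frac{\sqrt x\,\beta_\nu}{x+\lambda_\nu}=\frac\kappa\pi\sum_{\nu\in\mathbb Z}\operatorname{sech}(\nu\kappa-y)=\sum_{k\in\mathbb Z}\operatorname{sech}(\pi^2k/\kappa)\,e^{2\pi iky/\kappa}.$$
This differs from 1 by at most $4\sum_{k\ge1}(\tau/10)^k\le\tau/2$.

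Keep the terms for which $\nu\kappa$ is within $\ln(3/\tau)+\kappa$ of $[\frac12\ln a,\frac12\ln b]$. The dropped terms are positive. For $x\in[a,b]$ they sum to at most $\frac2\pi\int_{\ln(3/\tau)}^\infty2e^{-s}\,ds\le\tau/2$. ∎

**Proposition 1.** *$A$ has a $(1+\xi)$-optimal factorization with $\operatorname{wd}(R^\top R)=O\big(d\log\frac{2n}{d\xi}\log\frac2\xi\big)$.*

*Proof.* Take a balanced $u$, which exists by Lemma 5, and write $F=F_u$. The matrix $G$ equals $A^\top WA$ plus a multiple of $I$, for a positive diagonal $W$. So $\operatorname{wd}(M)\le2d$.

Let $\omega=\eta^2F/n$, and take $f$ from Lemma 6 for the interval $[\omega^2,(F/d)^2]$ and $\tau=\eta$. It has $m=O\big(\log\frac{2n}{d\xi}\log\frac2\xi\big)$ terms. Define $\varphi(x)=xf(x)+\omega$ for $x\le(F/d)^2$, and $\varphi(x)=\sqrt x$ for larger $x$. For all $x>0$,
$$(1-\eta)\sqrt x\le\varphi(x)\le(1+\eta)\sqrt x+\omega .$$
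Hence $X=V^{-1/2}\varphi(M)V^{-1/2}$ satisfies
$$(1-\eta)\Sigma_u^{-1}\preceq X\preceq(1+\eta)\Sigma_u^{-1}+\omega V^{-1}.$$
Since $v_j\ge u_j\ge\eta/n$, we have $\omega/v_j\le\eta F$. Balance and Lemma 3 now give $c_k(X^{-1})\le e^{8\eta}\gamma$ for all $k$. By (1), the factorization with $R=X^{1/2}$ is $e^{16\eta}$-optimal.

It remains to bound the width of $X$. Since $\operatorname{tr}M^{1/2}=F$, at most $d$ eigenvalues of $M$ exceed $(F/d)^2$. So $\varphi(M)$ differs by a matrix of rank at most $d$ from
$$\omega I+\sum_\nu\beta_\nu\big(I-\lambda_\nu(M+\lambda_\nu I)^{-1}\big).$$
Lemma 1 gives $\operatorname{wd}(X)\le(2m+1)d$. ∎

Together with Lemmas 1 and 2, this proves the upper bound in Theorem 1(a). It also shows that any factorization can be compressed while respecting each row and column norm separately.

**Corollary 1.** *Let $B$ be a square matrix of size at most $n$ and width at most $d$, and let $B=LR$. There is a factorization $B=L'R'$ with $\|\ell_i'\|\le\|\ell_i\|$ and $\|r_j'\|^2\le(1+\xi)\|r_j\|^2$ for all $i,j$, and*
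$$\operatorname{wd}(R'^\top R')=O\big(d\log(n/\xi)\log(2/\xi)\big).$$

*Proof.* We may assume that $B\ne0$ and that its size exceeds $d$. Let $D_1=\operatorname{diag}(\|\ell_i\|)$ and $D_2=\operatorname{diag}(\|r_j\|)$, and let $B_0=D_1^+BD_2^+$, where $+$ denotes the pseudoinverse. Then $B=D_1B_0D_2$, the width of $B_0$ is at most $d$, and its optimal MaxSE is at most 1.

Proposition 1 gives $B_0=L_0R_0$, which we scale so that the squared row norms of $L_0$ are at most 1 and the squared column norms of $R_0$ are at most $1+\xi$. Take $L'=D_1L_0$ and $R'=R_0D_2$. ∎

### D. The workload can generate its own noise

Now let $A$ be computed by a linear streaming algorithm $\mathcal A$ with state dimension $d$.

**Lemma 7.** *Let $W$ and $D$ be positive diagonal matrices, and let $N=(A^\top WA+D)^{-1}$. In $O(nd^3)$ operations one can compute the diagonals of $N$ and $ANA^\top$, together with $k_t\in\mathbb R^d$ and $\rho_t>0$ having the following property. If $\mathcal A$ receives the inputs*
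$$z_t=-k_t^\top s_{t-1}+\zeta_t/\sqrt{\rho_t},$$
*where the $\zeta_t$ are independent standard Gaussians, then $z\sim\mathcal N(0,N)$.*

*Proof.* Set $P_n=0$ and go backwards. Given $P_t\succeq0$, write $(s',y)=T_t(s,z)$. The quadratic form $W_{tt}y^2+D_{tt}z^2+s'^\top P_ts'$ in $(s,z)$ is positive semidefinite, and its coefficient of $z^2$ is some $\rho_t\ge D_{tt}$. Completing the square writes it as
$$\rho_t(z+k_t^\top s)^2+s^\top P_{t-1}s\qquad\text{with }P_{t-1}\succeq0 .$$
Sum these identities along a run of $\mathcal A$ on any input $z\in\mathbb R^n$. The terms with $P_t$ telescope, leaving
$$z^\top(A^\top WA+D)z=\sum_t\rho_t(z_t+k_t^\top s_{t-1})^2=\|Cz\|^2 ,$$
where $C$ is lower-triangular with positive diagonal. The feedback rule says $Cz=\zeta$, so $z$ has covariance $(C^\top C)^{-1}=N$.

Propagating the $d\times d$ covariance of $s_t$ forwards gives the variances of all $z_t$ and $y_t$. These are the two diagonals. Each pass costs $O(d^3)$ per step. ∎

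*Proof of Theorem 2.* A forward covariance pass computes $\|A\|_F$, so we can normalize. The case $A=0$ is trivial.

Suppose $u\in\mathcal U$ has all entries at least $\eta/n$. Since $\theta I\preceq G_i\preceq2I$, the spectrum of $M$ lies in $[\theta\eta/n,\,2n]$. Take $f$ from Lemma 6 for this interval and an accuracy $\tau$. With $N_\nu=(G+\lambda_\nu V^{-1})^{-1}$ we have
$$\hat\Sigma:=V^{1/2}f(M)V^{1/2}=\sum_\nu\beta_\nu N_\nu,\qquad(1-\tau)\Sigma_u\preceq\hat\Sigma\preceq(1+\tau)\Sigma_u.\tag{4}$$
Each $N_\nu$ has the form required by Lemma 7. The diagonals of $N_\nu$ and $AN_\nu A^\top$ give all the numbers
$$w_i\operatorname{tr}(G_i\hat\Sigma)\qquad\text{and}\qquad (Mf(M))_{jj}=\sum_\nu\beta_\nu\big(1-\lambda_\nu(N_\nu)_{jj}/v_j\big).$$
These are within a factor $1\pm\tau$ of $F_up_{n+i}(u)$ and $F_up_j(u)=v_jc_j(\Sigma_u)$, respectively.

With $\tau=\tau_0$, normalizing each half gives a vector $\tilde p$ as required by Lemma 5. One iteration makes $O(\log^2(n/\xi))$ calls to Lemma 7, and there are $O(\xi^{-1}\log^2(n/\xi))$ iterations. Within the stated time we thus obtain a balanced $u$, and estimates $\hat c_j$ within a factor $1\pm\eta$ of $c_j(\Sigma_u)$.

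For the mechanism, use (4) with $\tau=\eta$, which needs $m=O(\log(n/\xi)\log(2/\xi))$ terms. Put $\hat\Delta=\max_j\hat c_j/(1-\eta)^2$. Then
$$\Delta(\hat\Sigma^{-1})\le\hat\Delta\le e^{10\eta}\gamma,\qquad c_{n+i}(\hat\Sigma)\le e^{7\eta}\gamma .$$
Generate independent $z^{(\nu)}\sim\mathcal N(0,N_\nu)$ by Lemma 7, and output
$$A\Big(x+\sum_\nu\sqrt{C_{\varepsilon,\delta}\,\hat\Delta\,\beta_\nu}\;z^{(\nu)}\Big).$$
This is the factorization mechanism of $\hat\Sigma$, calibrated to the upper bound $\hat\Delta$. It is therefore private, and its error is at most $e^{17\eta}\gamma^2\le(1+\xi)\mathrm{OPT}$. ∎

## IV. Approximation by nested projections

We now allow any schema. Let $A=LR$ be lower-triangular of width at most $d$, and put $X=R^\top R$. Let $\mathcal P_0=\{[n]\},\mathcal P_1,\dots,\mathcal P_g$ be partitions of $[n]$ into intervals, where each interval of $\mathcal P_s$ is a union of at most $B$ intervals of $\mathcal P_{s+1}$.

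### A. A factorization splits across levels at no cost in variance

**Lemma 8.** *There is a decomposition $A=\sum_{s=0}^gL_sR_s$ such that:*

1. *For each $i$, the squared norms of row $i$ in $L_0,\dots,L_g$ sum to $\|\ell_i\|^2$.*
2. *For $s<g$, we have $R_s^\top R_s\preceq X^{\mathcal P_s}$ and $\operatorname{wd}(R_s^\top R_s)\le Bd$.*
3. *$R_g^\top R_g=X^{\mathcal P_g}$, and $(L_g,R_g)$ is a direct sum, over the intervals of $\mathcal P_g$, of factorizations of matrices of width at most $2d$.*

*Proof.* Let $I_s(i)$ be the interval of $\mathcal P_s$ containing $i$. For $s=0,\dots,g-1$ in turn, let $\ell_i^s$ be the orthogonal projection of the residual $\ell_i-\sum_{s'<s}\ell_i^{s'}$ onto
$$\operatorname{span}\{r_j: j\in I_s(i)\setminus I_{s+1}(i)\}.$$
Let $\ell_i^g$ be the final residual. Applying Pythagoras at each step gives $\sum_s\|\ell_i^s\|^2=\|\ell_i\|^2$.

We claim that
$$A_{ij}=\sum_{s:\ j\in I_s(i)}\langle\ell_i^s,r_j\rangle.\tag{5}$$
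If $j\in I_g(i)$, this holds because the pieces sum to $\ell_i$. Otherwise $j\in I_s(i)\setminus I_{s+1}(i)$ for a unique $s<g$. The residual after step $s$ is orthogonal to $r_j$, so $\sum_{s'\le s}\langle\ell_i^{s'},r_j\rangle=\langle\ell_i,r_j\rangle$. This proves (5).

Next fix $s<g$ and $J\in\mathcal P_{s+1}$. We claim that, for $i\in J$, the tuple $(\ell_i^0,\dots,\ell_i^s)$ is a linear function of the row $A[i,[n]\setminus J]$, and that this function depends only on $J$. For $s'\le s$, the set $I_{s'}(i)\setminus I_{s'+1}(i)$ is the same for all $i\in J$ and is disjoint from $J$. The projection $\ell_i^{s'}$ is determined linearly by the inner products of the residual with the $r_j$ in this set. These inner products equal
$$A_{ij}-\sum_{s''<s'}\langle\ell_i^{s''},r_j\rangle,$$
so the claim follows by induction on $s'$.

The matrix $A[J,[n]\setminus J]$ has rank at most $d$, because its columns after $J$ vanish. Hence the tuples $(\ell_i^0,\dots,\ell_i^s)$, $i\in J$, span a space of dimension at most $d$. In particular, for $I\in\mathcal P_s$ the space $\operatorname{span}\{\ell_i^s:i\in I\}$ has dimension at most $Bd$. Let $Q_{s,I}$ be the orthogonal projection onto it. For $I\in\mathcal P_g$, let $Q_{g,I}$ be the identity.

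Define $(L_s,R_s)$ as the direct sum, over $I\in\mathcal P_s$, of the factorizations with rows $\ell_i^s$ and columns $Q_{s,I}r_j$, where $i,j\in I$. By (5) the products sum to $A$. Statements (1) and (2), and the identity $R_g^\top R_g=X^{\mathcal P_g}$, follow from the construction.

Finally, the block of $L_gR_g$ on $I\in\mathcal P_g$ is $A[I,I]$ minus the matrix with entries $\langle\sum_{s<g}\ell_i^s,r_j\rangle$. The latter has rank at most $d$ by the dimension bound above. ∎

### B. Applications to repeated participation

*Proof of the upper bound in Theorem 1(b).* Let $h=\lfloor\alpha\rfloor$, $g=h-1$ and $B=\lceil(n/d)^{1/h}\rceil$. Cut $[n]$ into at most $B^{h-1}$ intervals of length at most $Bd$ to get $\mathcal P_g$. Group them $B$ at a time to get the coarser partitions.

Apply Lemma 8 to an optimal factorization. Let $L'=[L_0\ \cdots\ L_g]$, and let $R'$ be the $R_s$ stacked vertically. Then $A=L'R'$, and $L'$ has the same row norms as $L$. By Fact 1, the matrix $R'^\top R'=\sum_sR_s^\top R_s$ satisfies $\Delta(R'^\top R')\le h\,\Delta(X)$. So the factorization is $h$-optimal.

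Each of the $h$ summands has width at most $Bd$. For $s=g$ this holds because its blocks have size at most $Bd$. Lemma 2 gives space complexity at most $d+hBd$. ∎

*Proof of the upper bound in Theorem 3.* Let $\mathcal P_g$ be the partition into epochs and let $B=\lceil k^{1/g}\rceil$. Apply Lemma 8 to an optimal factorization, and then apply Corollary 1 to each block of $(L_g,R_g)$.

No row norm increases. The new Gram matrix $X_g'$ of the last level is block-diagonal over the epochs. It has width $O(d\log(n/\xi)\log(2/\xi))$, and $(X_g')_{jj}\le(1+\xi)X_{jj}$. A pattern meets each epoch at most once, so only the diagonal of $X'_g$ affects $\Delta$:
$$\Delta(X_g')=\Delta(\operatorname{diag}X_g')\le(1+\xi)\,\Delta(\operatorname{diag}X)\le(1+\xi)\,\Delta(X).$$
Each of the other $g$ levels contributes at most $\Delta(X)$ to the squared sensitivity and at most $Bd$ to the width. Stack the levels and apply Lemma 2. ∎

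## V. Matching lower bounds

Padding a workload with zero rows and columns, each new step forming its own pattern, preserves lower bounds. Indeed, an $\alpha$-optimal factorization of the padded workload restricts to one of the original, and $\operatorname{wd}(LL^\top)$ does not increase. So it suffices to give instances with at most $n$ steps.

### A. Single participation needs a logarithmic overhead

*Proof of the lower bound in Theorem 1(a).* Let $N=2^{k+1}$ be the largest power of two that is at most $n/d$, where $k\geq1$. Let $A=E\otimes I_d$, where $E$ is the $N\times N$ counting matrix. This workload consists of $d$ interleaved counters and has width $d$. The binary mechanism [3], [4] gives $\mathrm{OPT}\le(k+2)^2\le9k^2$.

Let $A=LR$ be $\alpha$-optimal and let $q=\operatorname{wd}(LL^\top)$. For either error measure,
$$\|L\|_F\|R\|_F\le3\sqrt\alpha\,kNd.\tag{6}$$

*Test vectors.* For an integer $t\in[N/4,3N/4]$, form the $N\times k$ matrices with columns $2^{-s}\mathbf 1_{(t-2^s,t]}$ and $2^{-s}\mathbf 1_{(t,t+2^s]}$, for $0\le s<k$. Let $H_t^-$ and $H_t^+$ be their tensor products with $I_d$, and put $H_t=H_t^--H_t^+$. We claim that
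$$\sum_tH_tH_t^\top\preceq11\,I.\tag{7}$$
It suffices to check this for $d=1$. The columns at scale $s$ are translates of one sequence on $\mathbb Z$. With $z_s=2^s|1-e^{i\omega}|$, its Fourier transform has modulus $|1-e^{i2^s\omega}|^2/z_s\le\min(z_s,4/z_s)$. Since $z_s$ doubles with $s$, the squares of these bounds sum to at most $32/3$. Parseval's identity gives (7).

*The signal has many large singular values.* We have $(H_t^-)^\top AH_t=K\otimes I_d$, where $K_{ss'}$ is the average of $\max(0,1-j/2^{s'})$ over the integers $0\le j<2^s$. This differs from the indicator of $s\le s'$ by at most $2^{-|s-s'|}$. So $K$ is within operator norm 3 of the $k\times k$ triangular all-ones matrix. The $j$th singular value of that matrix is (see, e.g., [28])
$$\Big(2\sin\frac{(2j-1)\pi}{4k+2}\Big)^{-1}\ge\frac k{\pi j}.$$

Put $r=\lceil q/d\rceil$. If $r\ge k$ we are done, so assume $r<k$. Multiplying by an orthogonal projection $Q$ of corank at most $q$ changes a matrix by rank at most $q$. Hence, for every such $Q$,
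$$\|Q(K\otimes I_d)\|_{\rm tr}\ge d\sum_{j=r+1}^k\Big(\frac k{\pi j}-3\Big)\ge dk\Big(\frac1\pi\ln\frac{k+1}{r+1}-3\Big).\tag{8}$$

*Small width separates the two sides.* Let $Y^\pm=L^\top H_t^\pm$. The matrix $(Y^+)^\top Y^-$ factors through an off-diagonal block of $LL^\top$, so it has rank at most $q$. Let $Q$ project onto its kernel. The columns of $Y^-Q$ are then orthogonal to those of $Y^+Q$, so
$$\|Y^-Q\|_F\le\|(Y^--Y^+)Q\|_F\le\|L^\top H_t\|_F .$$
Since $Q(K\otimes I_d)=(Y^-Q)^\top RH_t$, the left side of (8) is at most $\|L^\top H_t\|_F\|RH_t\|_F$.

Sum over the at least $N/2$ values of $t$. By Cauchy–Schwarz, (7) and (6),
$$\frac N2\,dk\Big(\frac1\pi\ln\frac{k+1}{r+1}-3\Big)\le11\|L\|_F\|R\|_F\le33\sqrt\alpha\,kNd .$$
Thus $r+1\ge(k+1)e^{-\pi(3+66\sqrt\alpha)}$. For $n/d$ large in terms of $\alpha$, this gives $q=\Omega_\alpha(d\log(n/d))$. ∎

### B. Repeated participation needs a polynomial overhead

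Fix positive integers $h,m,b,d'$. Take a tree with levels $0,\dots,h$ in which every internal node has $mb$ children. Label the children by pairs $(e,c)\in[m]\times[b]$ in lexicographic order. A node at level $s$ is then identified by an $e$-string in $[m]^s$ and a $c$-string in $[b]^s$.

There is one time step per node, in post-order. At a node $v$ of level $s$, the workload outputs
$$(A_0x)_v=m^{s/2-h}\sum_{\text{leaves }j\text{ in the subtree of }v}x_j .$$
For each $c\in[b]^h$, the $m^h$ leaves with $c$-string $c$ form a pattern. The internal nodes are singleton patterns.

A cut in time splits at most one subtree at each of the levels $0,\dots,h-1$, so $\operatorname{wd}(A_0)\le h$. Let $A=A_0\otimes I_{d'}$ consist of $d'$ interleaved copies, with each pattern lying within one copy. Then $\operatorname{wd}(A)\le hd'$.

With unlimited memory, all $h+1$ levels can be released for about the price of one.

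**Lemma 9.** *$A$ has a factorization with $\mathrm{MaxSE}\le(1+\sqrt{h/m})^2$.*

*Proof.* Taking direct sums, it suffices to treat $A_0$. Let $E_s$ be the orthogonal projection of $\mathbb R^{[m]^h}$ onto the functions of the first $s$ digits, and let $E_{-1}=0$. For $c\in[b]^s$, define $x^c\in\mathbb R^{[m]^h}$ by letting $x^c_e$ be the sum of $x$ over the leaves with $e$-string $e$ whose $c$-string extends $c$.

With $\lambda=1/\sqrt{hm}$, let $Rx$ consist of the blocks
$$m^{-h/2}\big((E_s-E_{s-1})+\sqrt\lambda\,E_{s-1}\big)x^c,\qquad0\le s\le h,\quad c\in[b]^s .$$
Suppose $x$ is supported on a pattern of leaves, with values $\tilde x\in[-1,1]^{[m]^h}$. At each level only one block can be nonzero, and in it $x^c=\tilde x$. The projections $E_s-E_{s-1}$ sum to the identity, so
$$\|Rx\|^2\le m^{-h}(1+h\lambda)\|\tilde x\|^2\le1+h\lambda .$$
The columns of $R$ at internal nodes are zero. Hence $\Delta(R^\top R)\le1+h\lambda$.

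Now let $v$ be a node at level $s$ with $c$-string $c$. Let $\phi$ be the indicator of the extensions of its $e$-string, normalized to unit length. Then
$$(A_0x)_v=m^{-h/2}\langle \phi,x^c\rangle,\qquad E_s\phi=\phi,\qquad \|E_{s-1}\phi\|^2\le1/m .$$
So we can take $\ell_v$ to be $(E_s-E_{s-1})\phi+\lambda^{-1/2}E_{s-1}\phi$ on the block $(s,c)$ and zero elsewhere. This gives $\|\ell_v\|^2\le1+1/(m\lambda)$. Finally, $h\lambda=1/(m\lambda)=\sqrt{h/m}$. ∎

With little memory, each level must be paid for.

**Lemma 10.** *Let $A=LR$ with $q=\operatorname{wd}(LL^\top)\le bd'/2$. Let $\sigma_s^2$ be the average of $\|\ell_v\|^2$ over the steps at level $s$. Then*
$$\Delta(R^\top R)\cdot\frac1{h+1}\sum_{s=0}^h\sigma_s^2\ \ge\ (h+1)\Big(1-\frac{2q}{bd'}\Big)^2 .$$

*Proof.* Let $S=LL^\top$. A *group* $\Gamma$ consists of the children of one node that share the label $e$, taken in all $d'$ copies. Thus $|\Gamma|=bd'$. The steps of $\Gamma$ and their descendants form a time interval $I_\Gamma$. The matrix $S[[n]\setminus I_\Gamma,\Gamma]$ therefore has rank at most $2q$. Let $Q_\Gamma$ be the orthogonal projection of $\mathbb R^\Gamma$ onto its kernel.

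For $v\in\Gamma$, let $\psi_v$ be column $v$ of $Q_\Gamma$, extended by zeros. For a root $v$, let $\psi_v$ be the standard basis vector at $v$. Summing over a group,
$$\sum_{v\in\Gamma}(\psi_v)_v=\operatorname{tr}Q_\Gamma\ge bd'-2q,\qquad \sum_{v\in\Gamma}\psi_v^\top S\psi_v=\operatorname{tr}\big(Q_\Gamma S[\Gamma,\Gamma]\big)\le\sum_{v\in\Gamma}\|\ell_v\|^2.\tag{9}$$

Choose a copy and a string $c\in[b]^h$ uniformly at random, and let $x$ be the indicator of the corresponding pattern. Let $\mathcal T$ be the set of nodes in that copy whose $c$-string is a prefix of $c$. It contains $m^s$ steps at level $s$ and at most one step from each group. All steps of a given level are equally likely to lie in $\mathcal T$.

Write $s(v)$ for the level of $v$. Then $(Ax)_v=m^{-s(v)/2}$ for $v\in\mathcal T$, and $(Ax)_v=0$ otherwise. Define
$$\psi=\sum_{v\in\mathcal T}m^{-s(v)/2}\,\psi_v .$$
We have $\psi^\top Ax=\sum_{v\in\mathcal T}m^{-s(v)}(\psi_v)_v$. The first part of (9) gives
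$$\mathbb E[\psi^\top Ax]\ge(h+1)\Big(1-\frac{2q}{bd'}\Big).$$

Next take distinct $v,v'\in\mathcal T$ with $s(v)\le s(v')$. Then $v'$ is not a root; let $\Gamma$ be its group. The only steps of $I_\Gamma$ at level at most $s(v')$ are those of $\Gamma$. Hence the support of $\psi_v$ is disjoint from $I_\Gamma$, and $\psi_v^\top S\psi_{v'}=0$ by the choice of $Q_\Gamma$. The second part of (9) now gives
$$\mathbb E[\psi^\top S\psi]=\mathbb E\sum_{v\in\mathcal T}m^{-s(v)}\,\psi_v^\top S\psi_v\le\sum_s\sigma_s^2 .$$

Finally, $(\psi^\top Ax)^2=\langle L^\top\psi,Rx\rangle^2\le\Delta(R^\top R)\,\psi^\top S\psi$. Take expectations and apply Jensen's inequality. ∎

*Proof of the lower bounds in Theorems 1(b) and 3.* Let $h=\lfloor\alpha\rfloor$, and fix $m\ge2$ with $\alpha(1+\sqrt{h/m})^2<h+1$. Set
$$d'=\lfloor d/h\rfloor,\qquad b=\big\lfloor(n/2d')^{1/h}/m\big\rfloor .$$
For $n\ge C_\alpha d$ we have $b\ge1$. The instance has at most $2d'(mb)^h\le n$ steps and width at most $d$.

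MaxSE is at least the left side of the inequality in Lemma 10. So by Lemmas 9 and 10, an $\alpha$-optimal factorization either has $q>bd'/2$ or satisfies
$$\Big(1-\frac{2q}{bd'}\Big)^2\le\frac{\alpha(1+\sqrt{h/m})^2}{h+1}<1 .$$
The middle quantity depends only on $\alpha$. In both cases $q=\Omega_\alpha(bd')=\Omega_\alpha\big(d\,(n/d)^{1/h}\big)$.

For MeanSE, let $n_s$ be the number of steps at level $s$ and let $n'=\sum_sn_s$. Multiply the rows of $A$ at level $s$ by $\sqrt{n'/((h+1)n_s)}$. This rescaling gives a bijection between factorizations and preserves all widths. The MeanSE of the rescaled factorization is exactly the left side in Lemma 10, so the same argument applies.

For $\alpha\in(1,2)$ and $d=1$, the tree has depth 1. The instance then consists of $m$ epochs of $b$ steps in a fixed order, followed by one step that outputs the total. That step and any padding can be counted in the last epoch. This proves the second part of Theorem 3 with $k=m$. ∎

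## VI. Conclusion and discussion

In the linear streaming model, the memory needed for near-optimal private noise is governed by the memory needed for the workload. With single participation the overhead is logarithmic for every workload, and the mechanism can be built from the workload's own algorithm in nearly linear time. With repeated participation the worst-case overhead is polynomial, with exponent exactly $1/\lfloor\alpha\rfloor$. Logarithmic overhead remains possible at a loss of $O(\log n)$ in squared error for any schema, and $O(\log k)$ for $k\ge2$ epochs.

Several questions remain. It would be useful to characterize the pairs of workload and schema that escape the polynomial lower bound, and to construct the mechanisms of Theorem 3 in nearly linear time. An implementation of Theorem 2 would also call for an analysis of the precision that its feedback loops require.
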